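\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\ProofEnd}{\hfill$\Box$\medskip}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\hex}{\widehat{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbC}{\mathfrak{C}}
\newcommand{\hPsi}{\widehat{\Psi}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\bf Optimal Distributionally Robust Certificates for\\ Sparse Mixed-Integer Learning Models}
\author{Claude}
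\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse, explainable models are often trained by mixed-integer convex programs. Dash, Ghosh, Gon\c calves and Squillante proved that the Kullback-Leibler robust counterpart of such a program asymptotically bounds the best achievable loss. Their radius grows with the logarithm of the number of feasible integer points. We show that integer variables in which the program is convex need not be counted in this way: each costs as much as one continuous variable, whatever its range. Consider bounded convex losses on $|\cA|$ mixed-integer convex sets, each with $d$ continuous and $p$ integer variables. A radius of order $(d+p+\log(|\cA|/\alpha))/N$ gives confidence $1-\alpha$ at every sample size $N$, and this order is optimal. The robust value, plus the radius, bounds the true loss of a feasible model computed from the data. No Lipschitz, smoothness or uniqueness condition is needed. The main tool is a covering theorem for the integer points of a convex body, with a bound that does not depend on the body.
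\end{abstract}

\section{Introduction}\label{sec:intro}

A predictive model is easier to audit when it has few terms and integer coefficients. Both requirements lead to training problems with integer variables, and these are costly to solve repeatedly under cross-validation. It is therefore useful to have one optimization problem whose value certifies performance on unseen data.

We study stochastic programs of the following form. Let $\cA$ be a finite set of \emph{blocks}. Block $a$ has a closed convex set $K_a\subseteq\Real^d\times\Real^p$ and a nonempty feasible set $X_a:=K_a\cap(\Real^d\times\Ints^p)$. Let $X$ be the disjoint union of the $X_a$, and put
\begin{equation}\label{eq:base}
L^\ast_\dagger\;:=\;\inf_{x\in X}L(x),\qquad L(x)\;:=\;\ex_{\xi\sim P^\dagger}\,l(x,\xi).
\end{equation}
The distribution $P^\dagger$ is unknown. The loss is convex in $x=(v,w)$ on each $K_a$, and no relation is assumed between different blocks. The blocks thus carry the nonconvex choices, such as the support of a sparse model.

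The formulation of \citet{dggs} has a finite set $\cW$ of integer configurations, each of which leaves a convex program in at most $D_{\rm eff}$ variables. It is the case $\cA=\cW$, $d=D_{\rm eff}$, $p=0$ of~\eqref{eq:base}. When the program is also convex in some integer variables, far fewer blocks may suffice.

\begin{example}\label{ex:rules}
\emph{Ruleset Ensembles} \citep{dggs}. A classifier $F=\sum_kv_kh_k$ is a convex combination of rulesets $h_k$ on $\ell$ binary features, with total complexity at most $\bbC$. Its loss at $\xi=(z,y)$ is $\max\{0,(1-2y)(2F(z)-1)\}$. A block is a choice of rulesets, and $K_a$ is the simplex of their weights. \ProofEnd
\end{example}

\begin{example}\label{ex:int}
\emph{Sparse Integer Models.} A model is a vector $w\in\{-B,\ldots,B\}^\ell$ with at most $s$ nonzero entries, and the loss is any continuous convex function of $w$ with values in $[0,1]$. A block is a support of size $s$, so $d=0$ and $p=s$. There are $\binom{\ell}{s}$ blocks but at least $\binom{\ell}{s}(2B)^s$ integer configurations. \ProofEnd
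\end{example}

Given independent observations $\xi_1,\ldots,\xi_N$ from $P^\dagger$, distributionally robust optimization (DRO) replaces $L$ by a worst case over probability vectors $P$ on the sample:
\begin{equation}\label{eq:rob}
R(x):=\max\Big\{\sum_nP_n\,l(x,\xi_n)\;\Big|\;\KL(P):=-\frac1N\sum_n\log(NP_n)\le\rho\Big\},\qquad R^\ast:=\inf_{x\in X}R(x).
\end{equation}
Theorem~1 of \citet{dggs} states that
\begin{equation}\label{eq:old}
\limsup_{N\to\infty}\pr(L^\ast_\dagger>R^\ast)\le\alpha\qquad\text{for}\qquad\rho=\frac1{2N}\,\chi^2_{D_{\rm eff}+1,\,1-\alpha/|\cW|}.
\end{equation}
This radius has order $(D_{\rm eff}+\log(|\cW|/\alpha))/N$. Their hypotheses include a Lipschitz loss and, for each configuration, a Slater point, a differentiable expected loss and a unique optimum.

The result~\eqref{eq:old} belongs to the empirical likelihood approach to DRO \citep{owen01,lz17,lam19}. Within that approach, \citet{dgn21} find the limit law of the robust value for Lipschitz losses on compact sets. One degree of freedom then suffices asymptotically if the overall minimizer is unique and nondegenerate. Finite-sample certificates were obtained by \citet{mp09} for a variance penalty and by \citet{dn19} for a $\chi^2$ ball. They rest on uniform convergence. For a loss that is $G$-Lipschitz in $v$ on a set of unit diameter, their covering-number bounds call for a radius of order $(d\log(GN)+\log(|\cW|/\alpha))/N$. Recently, \citet{czmb26} determined the sample complexity of Lipschitz mixed-integer problems in a box; it scales with the squared product of the Lipschitz constant and the size of the box. If only the range of a convex loss is bounded, uniform convergence already fails in the plane \citep{feldman16}.

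\subsection{Our Contributions.}

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:dro}, concerns losses in $[0,1]$. It provides an absolute constant $C$ and a feasible model $\tilde x$, computed from the data, such that for every $N$ and every $P^\dagger$,
\begin{equation}\label{eq:new}
\pr\big(L^\ast_\dagger\le L(\tilde x)\le R^\ast+\rho\big)\;\ge\;1-\alpha\qquad\text{for}\qquad\rho\;\ge\;C\,\frac{d+p+\log(|\cA|/\alpha)}{N}.
\end{equation}
This goes beyond~\eqref{eq:old} and the finite-sample bounds above in three respects. \textit{(a)} The term $\log|\cW|$ becomes $p+\log|\cA|$, which can be smaller by an arbitrarily large factor. \textit{(b)} The guarantee holds at every sample size and applies to an actual model, with no factor of $\log N$. \textit{(c)} No Lipschitz constant, diameter or regularity condition enters. Proposition~\ref{prop:lower} shows that the order of the radius is optimal, that an additive term is unavoidable, and that an arbitrary minimizer of $R$ cannot serve as $\tilde x$.

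Theorem~\ref{thm:asym} is an asymptotic companion with an explicit radius. It allows unbounded losses and infinitely many integer points, and it contains~\eqref{eq:old}. Section~\ref{sec:apps} applies the main result to the two examples, and Section~\ref{sec:algo} gives the algorithm behind $\tilde x$. These results are statistical. The constant $C$ is large, and the algorithm inspects exponentially many models.

The geometric input is Proposition~\ref{prop:net}. Every compact mixed-integer convex set contains $(30/\gamma)^{d+2p}$ or fewer points among which any convex function is minimized to within a fraction $\gamma$ of its range. The proof combines two classical tools. One is the parity argument of \citet{doignon73}, \citet{bell77} and \citet{scarf77}, in the form of the optimality certificates of \citet{bow16} and \citet{bccww17}. The other is the regions of \citet{macbeath52}, which underlie economical coverings of convex bodies \citep{afm23} and are used modulo a lattice by \citet{jm26}. Our step is to apply the certificate to the volume of the Macbeath region. The use of residue classes to move an integer point into the interior follows \citet{der23}, whose modulus grows with the dimension; ours does not.

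\medskip
\textbf{Notation.} We write $[J]=\{1,\ldots,J\}$, $\ex$ for expectation under $P^\dagger$, and $\hex$ for a sample average. Throughout,
\[
D:=d+p\ge1,\qquad\kappa:=D+\log(|\cA|/\alpha),\qquad\delta:=\kappa/N,\qquad\lambda_k:=2^{-k}.
\]
Blocks of smaller dimension are padded with coordinates fixed at zero. The letter $c$ denotes positive absolute constants that may change from line to line.

\section{Distributionally Robust Certificates}\label{sec:dro}

The argument runs as follows. We first construct small nets for mixed-integer convex sets. We then bound $R$ from below by an entropic loss with a scale parameter $\lambda$. At each scale, repeated use of the nets reduces $X$ to a short list of models. A chaining argument controls these lists at all scales together. The main theorem follows by placing one deterministic number between $L(\tilde x)$ and $R^\ast+\rho$.

\begin{assumption}\label{asm:main}
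Each $K_a$ is compact. The loss is measurable in $\xi$, is continuous and convex on each $K_a$, and takes values in $[0,1]$ there.
\end{assumption}

The first two lemmas are versions of the certificates of \citet{bow16} and \citet{bccww17}. We include proofs because our functions need not have subgradients.

\begin{lemma}\label{lem:cert}
Let $F:\Real^p\to\Real\cup\{+\infty\}$ be convex and lower semicontinuous with bounded domain. Let $W\ne\varnothing$ be the set of integer points of a convex subset of that domain, and let $\epsilon>0$. Then $W$ is covered by at most $2^p$ sets $H_i=\{w\mid g_i^\top(w-y_i)\ge0\}$, where $y_i\in W$ and $F\ge F(y_i)-\epsilon$ on $H_i$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:cert}.}
The Moreau envelopes of $F$ are convex and differentiable, and they increase pointwise to $F$. Take one that is close to $F$ on the finite set $W$, and add a small positive multiple of $|w|^2-T^2$, where $T$ bounds the norm on the domain. This gives a differentiable, strictly convex $G\le F$ with $G\ge F-\epsilon$ on $W$.

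Put $W_1=W$. While $W_i\neq\varnothing$, let $y_i$ minimize $G$ over $W_i$, and set $g_i=\nabla G(y_i)$ and $W_{i+1}=W_i\setminus H_i$. On $H_i$ we have $F\ge G\ge G(y_i)\ge F(y_i)-\epsilon$.

Suppose that $i<j$ and $y_i\equiv y_j\pmod2$, so that $u=(y_i+y_j)/2\in W$. For every $k<j$ we have $g_k^\top(y_j-y_k)<0$. We also have $g_k^\top(y_i-y_k)\le0$: for $k<i$ because $y_i\in W_i$, and for $k\ge i$ because $G(y_i)\le G(y_k)$. Hence $u\in W_j$. Strict convexity gives $G(u)<G(y_j)$, a contradiction. The $y_i$ therefore have distinct parities. \ProofEnd

\begin{lemma}\label{lem:cover}
Let $f$ be continuous and convex on a closed convex set $K\subseteq\Real^{d+p}$, and suppose $f\ge r$ on $K\cap(\Real^d\times\Ints^p)$. Then this set is covered by at most $2^p$ closed convex subsets of $K$ on which $f\ge r$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:cover}.}
For large integers $t$, put $F_t(w)=\min\{f(v,w)\mid(v,w)\in K,\ |(v,w)|\le t\}$. This function is convex, lower semicontinuous, and at least $r$ at integer points. By Lemma~\ref{lem:cert}, the integer points of its domain can be given $2^p$ colors so that $F_t\ge r-1/t$ on the convex hull of each color class. Along a diagonal subsequence of $t$, the color of each feasible $w$ is eventually constant. Give $(v,w)$ this limiting color. A finite convex combination of points of one color has $f\ge r-1/t$ for arbitrarily large $t$. The closed convex hulls of the color classes are the required sets. \ProofEnd

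Let $K\subseteq\Real^{d+p}$ be compact and convex, and call the points of $K\cap(\Real^d\times\Ints^p)$ feasible. A \emph{$\gamma$-net} of $K$ is a set of feasible points that meets $(1-\gamma)x+\gamma K$ for every feasible $x$. Such a net point $y$ satisfies $f(y)\le(1-\gamma)f(x)+\gamma\sup_Kf$ for all convex $f$ at once.

\begin{proposition}\label{prop:net}
For every $\gamma\in(0,1]$, every compact convex $K\subseteq\Real^{d+p}$ has a $\gamma$-net with at most $(30/\gamma)^{d+2p}$ points.
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:net}.}
Let $q=\lceil2/\gamma\rceil$, so $2\le q\le3/\gamma$. For a convex body $K'\subseteq\Real^m$ and $x\in K'$, let $M(x)=(K'-x)\cap(x-K')$ be the Macbeath region, translated to the origin.

\emph{Step 1: a packing bound.} Let $y$ be an interior point of $K'$, and let $Q=\{x\in K'\mid g^\top(x-y)\ge0\}$, where $g=0$ is allowed. Suppose that $\vol M(x)\le\beta\vol M(y)$ for all $x\in Q$. We claim that every $S\subseteq Q$ has a subset $S'$ with $|S'|\le2\beta(5q)^m$ such that
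\begin{equation}\label{eq:pts}
\{x'+(y-x')/q\mid x'\in S'\}\quad\text{meets}\quad(1-1/q)x+K'/q\quad\text{for every }x\in S.
\end{equation}
Write $M=M(y)$. Fubini's theorem gives $\int_Q\vol(Q\cap(2x-Q))\,dx=2^{-m}(\vol Q)^2$, an identity of \citet{stein56}. The integrand is at most $\vol M(x)$, so $\vol Q\le2^m\beta\vol M$. The set $M^+=\{u\in M\mid g^\top u\ge0\}$ has at least half the volume of $M$ and lies in $Q-y$.

Let $S'\subseteq S$ be maximal with no two points differing by an element of $M/q$. The sets $x'+M^+/(2q)$, $x'\in S'$, are disjoint. They lie in $Q+(Q-y)/(2q)$, which has volume $(1+1/(2q))^m\vol Q$. Hence $|S'|\le2\beta(4q+2)^m\le2\beta(5q)^m$. Each $x\in S$ has an $x'\in S'$ with $x'-x\in M/q$, and
\[
x'+\frac{y-x'}q=\Big(1-\frac1q\Big)x+\frac1q\big[\,y+(q-1)(x'-x)\,\big].
\]
The bracket lies in $y+M\subseteq K'$, which proves the claim.

\emph{Step 2: $p=0$.} A single point is its own net. Otherwise, work in the affine hull of $K$. Apply Step~1 with $K'=S=K$, $g=0$, $\beta=1$, and $y$ a maximizer of $\vol M(\cdot)$. This gives a $(1/q)$-net of size at most $(10q)^d$.

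\emph{Step 3: $d=0$.} Let $K'$ be the closed $\eta$-neighborhood of $K$, where $\eta>0$. Define $F(x)=-(\vol M(x))^{1/p}$ on $K'$ and $F=+\infty$ elsewhere. This function is continuous on $K'$ and negative on $K$. It is convex by the Brunn-Minkowski inequality, since $M((1-t)x+tx')\supseteq(1-t)M(x)+tM(x')$.

Let $W\neq\varnothing$ be the set of integer points of $K$ in one residue class modulo $q$. That class is an affine copy of $\Ints^p$, so we may apply Lemma~\ref{lem:cert} in it, with $\epsilon=\min_W|F|$. We obtain at most $2^p$ sets $H_i$ covering $W$, and points $y_i\in W$, with $\vol M(x)\le2^p\vol M(y_i)$ on $K'\cap H_i$. Apply Step~1 with $y=y_i$, $S=W\cap H_i$ and $\beta=2^p$. The points in~\eqref{eq:pts} lie in $K$, and they are integral because $x'\equiv y_i\pmod q$. Over all classes and all $i$, their number is at most
\[
q^p\cdot2^p\cdot2\cdot2^p(5q)^p\;\le\;(10q)^{2p}.
\]
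Since $K\cap\Ints^p$ is finite, the same set of points occurs for a sequence $\eta\to0$. As $K$ is closed, this set is a $(1/q)$-net of $K$.

\emph{Step 4: the general case.} Take the net of Step~3 for the projection of $K$ to $\Real^p$. Over each of its points, take the net of Step~2 for the fiber of $K$. This gives at most $(10q)^{d+2p}$ feasible points. For feasible $x$, some $x'\in(1-1/q)x+K/q$ lies in a chosen fiber, and some chosen point lies in $(1-1/q)x'+K/q$. That point belongs to $(1-\gamma)x+\gamma K$, because $(1-1/q)^2\ge1-\gamma$ and $x\in K$. \ProofEnd

We turn to the statistical part, with Assumption~\ref{asm:main} in force. For $0<\lambda\le1$, define the entropic losses
\[
\Psi_\lambda(x):=\lambda^{-1}\log\ex\,e^{\lambda l(x,\xi)},\qquad\hPsi_\lambda(x):=\lambda^{-1}\log\hex\,e^{\lambda l(x,\xi)}.
\]
They lie in $[0,1]$, are nondecreasing in $\lambda$, and are continuous and convex on each block. The next two lemmas concern a single model $x$ and are proved in Appendix~\ref{apdx:entropic}.

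\begin{lemma}\label{lem:tilt}
For every sample, every $x$ and every $\rho>0$, there is $\lambda\in(0,1]$ with $R(x)+\rho\ge\hPsi_\lambda(x)+\rho/(e\lambda)$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Fix $x$, $t>0$ and $0<\lambda'<\lambda\le\min\{1,2\lambda'\}$. For a sample of size $m$, each of the following holds with probability at least $1-e^{-t}$:
\[
\hPsi_{\lambda'}(x)\le\Psi_\lambda(x)+\frac{20t}{m(\lambda-\lambda')},\qquad\Psi_{\lambda'}(x)\le\hPsi_\lambda(x)+\frac{20t}{m(\lambda-\lambda')}.
\]
\end{lemma}

Call a finite sequence of sets $Y_1,Y_2,\ldots\subseteq X$ \emph{short} if $|Y_k\cap X_a|\le e^{13Dk}$ for all $k$ and $a$. The following reduction to short sequences is proved in Section~\ref{sec:algo}.

\begin{proposition}\label{prop:screen}
Let $N\ge4$, $J=\lfloor\log_2N\rfloor-1$ and $c_1=41000$.

(a) There is a nonrandom short sequence $(Y_k)$, depending on $P^\dagger$, such that with probability at least $1-\alpha/5$ the full sample satisfies
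\[
\min_{Y_k}\hPsi_{\lambda_k}\le\min_X\hPsi_{2\lambda_k}+c_1\delta/\lambda_k\qquad\text{for all }k\in[J].
\]

(b) A short sequence $(\tilde Y_k)$ can be computed from a fixed set of at most $N/2$ observations such that, with probability at least $1-\alpha/5$,
\[
\min_{\tilde Y_k}\Psi_{\lambda_k}\le\min_X\Psi_{2\lambda_k}+c_1\delta/\lambda_k\qquad\text{for all }k\in[J].
\]
\end{proposition}

Let $\tau:=c_2\delta$, where $c_2$ is a large absolute constant, and define
\[
\Phi(x):=\inf_{0<\lambda\le1}\{\Psi_\lambda(x)+\tau/\lambda\},\qquad r:=\min_X\Phi.
\]
The map $(x,\eta)\mapsto\eta\log\ex e^{l(x,\xi)/\eta}$ is jointly convex, since it is the perspective of a monotone convex functional evaluated at $l(x,\cdot)$. Hence $\Phi$ is convex on each block. It is continuous there because $|\Psi_\lambda(x)-\Psi_\lambda(x')|\le e\,\ex|l(x,\xi)-l(x',\xi)|$ for all $\lambda\le1$.

A union bound over the scales would introduce a dependence on $N$. The next proposition avoids it, using the fact that a convex loss whose mean is nearly constant on a convex set is nearly affine there.

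\begin{proposition}\label{prop:chain}
Suppose that $c_2$ is sufficiently large and $\tau\le1/4$. Fix a short sequence $(Y_k)$ and draw a sample of size $m\ge N/2$. With probability at least $1-\alpha/5$, for all $k$ and all $y\in Y_k$:
\[
\text{(a)}\quad\hPsi_{\lambda_k}(y)\ge r-\frac{4\tau}{\lambda_k};\qquad\qquad\text{(b)}\quad\hPsi_{\lambda_k}(y)\ge r-\frac{\tau}{16\lambda_k}\quad\text{if }L(y)\ge r.
\]
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:chain}.}
By Lemma~\ref{lem:cover}, $X$ is covered by at most $|\cA|2^p$ convex pieces on which $\Phi\ge r$. Fix a piece. For $x$ in it and $0<\lambda\le1/2$, put
\[
\theta=(\lambda x,\lambda)\in\Real^{D+1},\qquad U_\theta=e^{\lambda(l(x,\xi)-r)}-1.
\]
These $\theta$ form a convex set. The exponent is the perspective of $l-r$, so $U_\theta$ is convex in $\theta$. Since $|l-r|\le2$, we have $|U_\theta|\le4\lambda$ and $1+U_\theta\in[1/e,e]$. The inequality $\Phi(x)\ge r$, used at $\lambda$ and at $\lambda/2$, shows that both $\ex(1+U_\theta)$ and $\ex\sqrt{1+U_\theta}$ are at least $e^{-\tau}\geq1-\tau$. On this range $\sqrt{1+u}\le1+u/2-u^2/36$. Therefore
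\begin{equation}\label{eq:var}
\ex U_\theta\ge-\tau,\qquad\ex U_\theta^2\le18\,(\ex U_\theta+2\tau).
\end{equation}
We will show that, with the stated probability, every piece and every $\theta=(\lambda_ky,\lambda_k)$ with $y\in Y_k$ in that piece satisfy
\begin{equation}\label{eq:rel}
(\ex-\hex)U_\theta\le(\ex U_\theta+2\tau)/64.
\end{equation}
This implies $\hex U_\theta\ge-2\tau$. If $L(y)\ge r$, then $\ex U_\theta\ge0$ by Jensen's inequality, and~\eqref{eq:rel} implies $\hex U_\theta\ge-\tau/32$. Both assertions then follow from $\log(1-u)\ge-2u$ on $[0,1/2]$.

\emph{Nets.} Fix an integer $i\ge1$ and let $s=2^i\tau$. Let $T_k$ be the set of $\theta=(\lambda_ky,\lambda_k)$ with $y\in Y_k$ in the piece and $\ex U_\theta+2\tau\le s$. Put $Q_j=\conv\bigcup_{k\ge j}T_k$, ignoring empty sets. By convexity and~\eqref{eq:var}, every $\theta\in Q_j$ satisfies
\[
|U_\theta|\le4\lambda_j,\qquad-\tau\le\ex U_\theta\le s-2\tau,\qquad\ex U_\theta^2\le18s.
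\]
Proposition~\ref{prop:net}, with all variables continuous, gives a $\lambda_j$-net $\cN_j$ of $Q_j$ of size at most $(30\cdot2^j)^{D+1}$. For $\theta\in Q_j$, choose $\pi_j\theta=(1-\lambda_j)\theta+\lambda_j\zeta\in\cN_j$ with $\zeta\in Q_j$. The convexity gap
\[
\Delta=(1-\lambda_j)U_\theta+\lambda_jU_\zeta-U_{\pi_j\theta}
\]
lies in $[0,8\lambda_j]$ and has mean at most $s$. Hence $\ex\Delta^2\le8\lambda_js$. Since $U_\theta-U_{\pi_j\theta}=\Delta+\lambda_j(U_\theta-U_\zeta)$, we get $\ex(U_\theta-U_{\pi_j\theta})^2\le c\lambda_js$.

\emph{Chaining.} For $j\ge1$, the links of level $j$ are the functions $U_\theta-U_{\pi_j\theta}$ with $\theta\in T_j\cup\cN_{j+1}$. The links of level $0$ are the $U_\theta$ with $\theta\in\cN_1$. For $\theta\in T_k$, applying $\pi_k,\pi_{k-1},\ldots,\pi_1$ in turn writes $U_\theta$ as a sum of one link from each level $0,\ldots,k$. Level $j$ has at most $e^{cD(j+1)}$ links. Each link $V$ of that level satisfies $|V|\le8\lambda_j$ and $\ex V^2\le c\lambda_js$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
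\[
(\ex-\hex)V\le c\big(\sqrt{\lambda_jst/N}+\lambda_jt/N\big).
\]
Take $t$ to be a large absolute multiple of $\kappa\,i(j+1)$. The failure probabilities, summed over links, levels, values of $i$ and pieces, are then at most $\alpha/5$. Summing the deviations over the levels, and using $i\delta\le s/c_2$, gives for all $\theta\in\bigcup_kT_k$
\[
(\ex-\hex)U_\theta\le c\big(\sqrt{s\,i\delta}+i\delta\big)\le cs\big(c_2^{-1/2}+c_2^{-1}\big)\le s/128.
\]
The last step holds for large $c_2$, as $c$ does not depend on $c_2$. By~\eqref{eq:var}, each $\theta$ has an $i\ge1$ with $s/2\le\ex U_\theta+2\tau\le s$. This proves~\eqref{eq:rel}. \ProofEnd

Fix $c_2>8c_1+1920$ large enough for Proposition~\ref{prop:chain}, and set $C:=4e(4c_2+c_1)$. We can now define the model $\tilde x$. If $N\le C\kappa$, let it be any feasible point. Otherwise compute the sets $\tilde Y_k$ of Proposition~\ref{prop:screen}(b), and let $\hPsi^{(0)}$ be the entropic loss on the unused observations. Take $\tilde x$ to be a point $y$ that attains
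\begin{equation}\label{eq:select}
\min_{k\in[J]}\;\min_{y\in\tilde Y_k}\;\Big\{\hPsi^{(0)}_{\lambda_{k+1}}(y)+\frac{\tau}{16\lambda_{k+1}}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:main} hold. Choose any $N\ge1$, $\alpha\in(0,1)$ and
\[
\rho\;\ge\;C\,\frac{d+p+\log(|\cA|/\alpha)}N .
\]
Then, with probability at least $1-\alpha$, the feasible model $\tilde x$ satisfies
\begin{itemize}
\item[(i)] $\;L^\ast_\dagger\le L(\tilde x)\le R^\ast+\rho$, and
\item[(ii)] $\;L(\tilde x)\le\min_{x\in X}\big\{L(x)+\sqrt{\rho\Var l(x,\xi)}\big\}+\rho$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
If $N\le C\kappa$, then $\rho\ge1$ and there is nothing to prove. Otherwise $N\ge4$ and $\tau\le1/4$. Note also that $2^{-J}\le4/N\le4\delta$. We prove that
\begin{equation}\label{eq:sandwich}
L(\tilde x)\;\le\;\min\{r,1\}\;\le\;R^\ast+\rho.
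\end{equation}

For the right inequality, work on the events of Proposition~\ref{prop:screen}(a) and of Proposition~\ref{prop:chain}, the latter for the nonrandom sets $Y_k$ and the full sample. Let $x\in X$, and take $\lambda$ from Lemma~\ref{lem:tilt}. If $\lambda\le\rho/e$, then $R(x)+\rho\ge1$. Otherwise choose $k\ge1$ with $2\lambda_k\le\lambda<4\lambda_k$. Then $\lambda_k>\rho/(4e)\ge4\delta$, so $k\le J$, and
\[
R(x)+\rho\;\ge\;\hPsi_{2\lambda_k}(x)+\frac{\rho}{4e\lambda_k}\;\ge\;\min_{Y_k}\hPsi_{\lambda_k}-\frac{c_1\delta}{\lambda_k}+\frac{4\tau+c_1\delta}{\lambda_k}\;\ge\;r.
\]

For the left inequality we may assume $r<1$. Then $r=\Psi_\lambda(x)+\tau/\lambda$ for some $x\in X$ and $\lambda\in(\tau,1]$. Again choose $k$ with $2\lambda_k\le\lambda<4\lambda_k$. Since $\lambda_k>\tau/4\ge4\delta$, we have $k\le J$. Let $y^\circ$ minimize $\Psi_{\lambda_k}$ on $\tilde Y_k$. On the event of Proposition~\ref{prop:screen}(b),
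\[
\Psi_{\lambda_k}(y^\circ)\le r-\frac{\tau}{4\lambda_k}+\frac{c_1\delta}{\lambda_k}.
\]
Condition on the observations that produced the sets $\tilde Y_k$. At least $N/2$ independent observations remain. Lemma~\ref{lem:conc} with $t=3\kappa$ shows that, except with probability $\alpha/5$,
\[
\hPsi^{(0)}_{\lambda_{k+1}}(y^\circ)\;\le\;r-\frac{\tau/8-c_1\delta/2-120\delta}{\lambda_{k+1}}\;<\;r-\frac{\tau}{16\lambda_{k+1}}.
\]
So the minimum in~\eqref{eq:select} is less than $r$. Now apply Proposition~\ref{prop:chain}(b) to the short sequence $\varnothing,\tilde Y_1,\ldots,\tilde Y_J$. Except with probability $\alpha/5$, every candidate with $L(y)\ge r$ has objective at least $r$ in~\eqref{eq:select}. Hence $L(\tilde x)<r$.

We excluded five events, each of probability at most $\alpha/5$. This proves~\eqref{eq:sandwich}, and (i) follows. For (ii), let $\sigma^2=\Var l(x,\xi)$. The bound $e^u\le1+u+u^2$ on $[-1,1]$ gives $\Psi_\lambda(x)\le L(x)+\lambda\sigma^2$. The choice $\lambda=\min\{1,\sqrt\tau/\sigma\}$ yields $r\le L(x)+2\sigma\sqrt\tau+\tau$. Since $\rho\ge4\tau$, (ii) follows from~\eqref{eq:sandwich}. \ProofEnd

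When only asymptotic coverage of $L^\ast_\dagger$ is wanted, the radius can be made explicit and boundedness can be dropped. The next two results are proved in Appendix~\ref{apdx:asym}.

\begin{assumption}\label{asm:asym}
In each block, $l(\cdot,\xi)$ is finite and convex on $\Real^D$, $\ex\,l(x,\xi)^2<\infty$ for every $x\in\Real^D$, and the sublevel sets of $L$ in $K_a$ are bounded.
\end{assumption}

\begin{theorem}\label{thm:asym}
Let Assumption~\ref{asm:asym} hold in place of Assumption~\ref{asm:main}. Put $m=|\cA|2^p$ and $\rho=\chi^2_{D+1,\,(1-\alpha)^{1/m}}/(2N)$. Then $\limsup_{N\to\infty}\pr(L^\ast_\dagger>R^\ast)\le\alpha$.
\end{theorem}

The hypotheses of \citet{dggs} imply Assumption~\ref{asm:asym} with $\cA=\cW$ and $p=0$, because a closed convex function with a unique minimizer has bounded sublevel sets. Moreover $(1-\alpha)^{1/m}<1-\alpha/m$ for $m>1$. Theorem~\ref{thm:asym} thus recovers~\eqref{eq:old} under weaker hypotheses and with a radius that is no larger. For $p>0$, it allows the set of integer configurations to be infinite.

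\begin{proposition}\label{prop:lower}
There are instances satisfying Assumption~\ref{asm:main} with the following properties.

(a) For any given $d$, $p$, $|\cA|$ and $\alpha\le1/4$: if $\rho=t/N$ gives $\pr(L^\ast_\dagger>R^\ast+\rho)\le\alpha$ for all large $N$, then $t\ge c\,(d+p+\log(|\cA|/\alpha))$.

(b) For any given $N$: with probability at least $1/2$, $L^\ast_\dagger\ge R^\ast+1/(2N)$ for every radius.

(c) For any given $N$, with one block, $d=0$ and $p=2$: with probability at least $1/2$, for every radius, $R^\ast=0$ and some minimizer $\hat x$ of $R$ has $L(\hat x)=1/2$.
\end{proposition}

By part (c), the inequality $L(x)\le R(x)+\rho$ need not hold for all feasible $x$ simultaneously. Theorem~\ref{thm:main} therefore cannot be deduced from a uniform convergence bound over $X$.

\section{Sparse Ruleset Ensembles and Integer Models}\label{sec:apps}

In Example~\ref{ex:rules}, a rule is a conjunction of literals and costs one more than its length. A ruleset is a disjunction of rules. The complexity of an ensemble is the total cost of its rules.

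\begin{theorem}\label{thm:apps}
Both conclusions of Theorem~\ref{thm:main} hold, for every $N$ and every $P^\dagger$,

(a) in Example~\ref{ex:rules}, with $\rho=C\,\big(2\bbC\log(2\ell+3)+\log(1/\alpha)\big)/N$;

(b) in Example~\ref{ex:int}, with $\rho=C\,\big(2s\log(e\ell/s)+\log(1/\alpha)\big)/N$, for every $B$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:apps}.}
For (a), list the literals of each rule and follow them by one of two symbols, according to whether the rule is the last of its ruleset. After padding with blanks, a block is a word of length $\bbC$ over $2\ell+3$ symbols. Hence $\log|\cA|\le\bbC\log(2\ell+3)$, while $d\le\bbC$ and $p=0$. The loss is convex and lies in $[0,1]$. For (b), we have $D=s$ and $\log|\cA|\le s\log(e\ell/s)$. \ProofEnd

The expected loss in Example~\ref{ex:rules} is piecewise linear in the weights. The differentiability and uniqueness hypotheses behind~\eqref{eq:old} can therefore fail, and part (a) does not need them. In Example~\ref{ex:int}, counting configurations gives a radius of order at least $s\log(2B\ell/s)/N$, whereas the radius in part (b) does not depend on $B$.

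\section{The Screening Algorithm}\label{sec:algo}

A single net of accuracy $1/N$ would cost a factor $\log N$ in the radius. We instead alternate between taking a net and discarding its poor points. The objective varies less on the convex hull of the survivors, so a coarser net suffices in the next round.

Split the sample into disjoint batches. For $j\in[J]$, batch $j$ has $\lfloor N2^{-j-1}\rfloor\ge N2^{-j-2}$ observations, and $\hPsi^{(j)}$ is its entropic loss. The remaining observations, at least $N/2$ in number, are kept for~\eqref{eq:select}. For a given scale $k\in[J]$, put
\[
\mu_j=\lambda_k(2-2^{-j}),\qquad\nu_j=\tfrac12(\mu_{j-1}+\mu_j),\qquad\epsilon_j=1280\cdot8^j\,\delta/\lambda_k,\qquad g_j=\hPsi^{(j)}_{\nu_j}.
\]

\noindent\hspace*{0.2in}\textbf{Screening Algorithm} (scale $k$, block $a$).\\
\hspace*{0.2in}Set $K^{(J)}=K_a$. For $j=J,J-1,\ldots,k$:\\
\hspace*{0.4in}1.\; Let $Z_j$ be a $16^{-j}$-net of $K^{(j)}$ given by Proposition~\ref{prop:net}.\\
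\hspace*{0.4in}2.\; Keep $S_j=\{y\in Z_j\mid g_j(y)\le\min_{Z_j}g_j+2\epsilon_j\}$.\\
\hspace*{0.4in}3.\; Set $K^{(j-1)}=\conv S_j$.\\
\hspace*{0.2in}Return $S_k$.

\medskip
Let $\tilde Y_k$ be the union of the outputs over the blocks. We fix one net for each set and accuracy in advance. Only finitely many sets can then arise, so the output is measurable.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:screen}.}
For (b), run the algorithm as stated and put $f_j=\Psi_{\mu_j}$. For (a), exchange the roles of sample and population: run it with $g_j=\Psi_{\nu_j}$, which makes its output nonrandom, and put $f_j=\hPsi_{\mu_j}$ on the full sample. In both cases the $f_j$ are convex, take values in $[0,1]$, and satisfy $f_{j-1}\le f_j$. Also $|Z_j|\le(30\cdot16^j)^{2D}\le e^{13Dj}$, so the resulting sequence is short.

In both cases $Z_j$ is independent of the observations that enter $f_{j-1}$, $f_j$ and $g_j$. Apply Lemma~\ref{lem:conc} with $t=16\kappa j$. The gaps $\mu_j-\nu_j$ and $\nu_j-\mu_{j-1}$ equal $\lambda_k2^{-j-1}$, so the error term is at most $2560\,j4^j\delta/\lambda_k\le\epsilon_j$. Therefore
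\begin{equation}\label{eq:acc}
f_{j-1}-\epsilon_j\;\le\;g_j\;\le\;f_j+\epsilon_j\quad\text{on }Z_j
\end{equation}
for all blocks and all $k\le j\le J$, except with probability at most
\[
\sum_{j\ge1}2j\,|\cA|\,e^{13Dj-16\kappa j}\;\le\;2\alpha\sum_{j\ge1}je^{-3j}\;\le\;\alpha/5.
\]

Assume~\eqref{eq:acc}, and fix a scale and a block. Define
\[
u_J=\min_{X_a}f_J,\qquad b_J=1,\qquad u_{j-1}=u_j+16^{-j}b_j,\qquad b_{j-1}=4\epsilon_j.
\]
We claim that $f_j\le u_j+b_j$ on $K^{(j)}$, and that some feasible point of $K^{(j)}$ has $f_j\le u_j$. For $j<J$ this point can be taken in $S_{j+1}$. The claim is clear for $j=J$.

Suppose it holds for some $j\ge k$. The net property gives $y\in Z_j$ with $f_j(y)\le u_{j-1}$, and then $g_j(y)\le u_{j-1}+\epsilon_j$. Every $y'\in S_j$ satisfies
\[
f_{j-1}(y')\le g_j(y')+\epsilon_j\le g_j(y)+3\epsilon_j\le u_{j-1}+b_{j-1},
\]
and convexity extends this bound to $K^{(j-1)}$. If $y\in S_j$, it is the required point, since $f_{j-1}(y)\le f_j(y)$. If $y\notin S_j$, a minimizer $y'$ of $g_j$ on $Z_j$ has $g_j(y')<g_j(y)-2\epsilon_j$, and hence $f_{j-1}(y')\le u_{j-1}$. This proves the claim for $j-1$.

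So $S_k$ contains a point with $f_{k-1}\le u_{k-1}$. Moreover,
\[
u_{k-1}-u_J\;\le\;16^{-J}+\sum_{j\ge1}16^{-j}\cdot4\epsilon_{j+1}\;\le\;4\delta+40960\,\delta/\lambda_k\;\le\;c_1\delta/\lambda_k.
\]
Since $\mu_{k-1}\ge\lambda_k$ and $\mu_J\le2\lambda_k$, taking the minimum over the blocks proves both parts. \ProofEnd

\appendix

\section{Theoretical Analysis: The Entropic Loss}\label{apdx:entropic}

\noindent\textbf{Proof of Lemma~\ref{lem:tilt}.}
Let $\Lambda(\lambda)=\log\hex e^{\lambda l(x,\xi)}$, and let $P^\lambda_n$ be proportional to $e^{\lambda l(x,\xi_n)}$. Under $P^\lambda$ the loss has mean $\Lambda'(\lambda)$, variance $\Lambda''(\lambda)$ and third central moment $\Lambda'''(\lambda)$. As the loss lies in $[0,1]$, we have $|\Lambda'''|\le\Lambda''$. So $\Lambda''$ varies by a factor of at most $e$ on $[0,1]$. For $\lambda\le1$,
\[
\KL(P^\lambda)=\Lambda(\lambda)-\lambda\Lambda'(0)=\int_0^\lambda u\Lambda''(\lambda-u)\,du\le e\int_0^\lambda u\Lambda''(u)\,du=e\lambda\big(\Lambda'(\lambda)-\hPsi_\lambda(x)\big).
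\]
If $\KL(P^\lambda)=\rho$ for some $\lambda\in(0,1]$, then $R(x)\ge\Lambda'(\lambda)\ge\hPsi_\lambda(x)+\rho/(e\lambda)$. Otherwise $\KL(P^1)<\rho$ by continuity. Then $R(x)\ge\Lambda'(1)\ge\hPsi_1(x)$, and we take $\lambda=1$. \ProofEnd

\noindent\textbf{Proof of Lemma~\ref{lem:conc}.}
Let $(\mu,\nu)$ be either ordering of $\lambda$ and $\lambda'$. Put $b=\nu/\mu\in[1/2,2]$, $s=\operatorname{sign}(1-b)$ and $\epsilon=|1-b|/10$. The variable $U=e^{\mu(l(x,\xi)-\Psi_\mu(x))}-1$ has mean zero, and $1+U\in[1/e,e]$. On that interval $\zeta^{b-2}\ge e^{-3/2}>1/5$, so Taylor's theorem gives
\[
s\big[(1+U)^b-1\big]\le b\,(sU-\epsilon U^2).
\]
Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, we have $\ex\,e^{\epsilon(sU-\epsilon U^2)}\le1$. By Markov's inequality, $\hex(sU-\epsilon U^2)\le t/(\epsilon m)$ with probability at least $1-e^{-t}$.

Now $\hex(1+U)^b=e^z$, where $z=\nu(\hPsi_\nu(x)-\Psi_\mu(x))\in[-1,1]$. On this range $e^z-1$ has the sign of $z$ and $|e^z-1|\ge|z|/2$. Hence $sz\le2bt/(\epsilon m)$. Dividing by $\nu$ gives $s(\hPsi_\nu(x)-\Psi_\mu(x))\le20t/(m|\mu-\nu|)$. The two orderings give the two inequalities. \ProofEnd

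\section{Asymptotic Coverage and Lower Bounds}\label{apdx:asym}

\noindent\textbf{Proof of Theorem~\ref{thm:asym}.}
By Lemma~\ref{lem:cover}, $X$ is covered by at most $m$ nonempty closed convex sets $Q_i$ on which $L\ge L^\ast_\dagger$. Since the sublevel sets are bounded, $L$ attains its minimum over $Q_i$ at some $x_i$. Some $\bar g_i\in\partial L(x_i)$ then satisfies $\bar g_i^\top(x-x_i)\ge0$ on $Q_i$.

For finite, integrable convex losses, every subgradient of the mean is the mean of a measurable selection of subgradients \citep{rw82}. Thus $\bar g_i=\ex g_i(\xi)$ with $g_i(\xi)\in\partial l(x_i,\xi)$. The $j$th coordinate of $g_i(\xi)$ is at most $\max_\pm|l(x_i\pm e_j,\xi)-l(x_i,\xi)|$ in absolute value, where $e_j$ is the $j$th unit vector. Hence $V_i=(l(x_i,\xi),g_i(\xi))\in\Real^{D+1}$ is square integrable.

Let $T_i=2N\min\{\KL(P)\mid\sum_nP_nV_i(\xi_n)=\ex V_i\}$. If $T_i\le2N\rho$, the minimizing $P$ is feasible in~\eqref{eq:rob}. The subgradient inequality then gives, for every $x\in Q_i$,
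\[
R(x)\;\ge\;\sum_nP_n\,l(x,\xi_n)\;\ge\;L(x_i)+\bar g_i^\top(x-x_i)\;\ge\;L^\ast_\dagger.
\]
It remains to bound the probability that this holds for every $i$.

Let $\Sigma_i^+$ be the pseudoinverse of the covariance matrix of $V_i$. The proof of the empirical likelihood theorem \citep[Theorem~3.2]{owen01} gives the expansion
\[
T_i=N(\hex V_i-\ex V_i)^\top\Sigma_i^+(\hex V_i-\ex V_i)+o_P(1),
\]
which is trivial if $V_i$ is constant. So $(T_i)_i$ converges in law to $(|G_i|^2)_i$. Here the $G_i$ are jointly Gaussian and centered, and each $|G_i|^2$ is $\chi^2$ with at most $D+1$ degrees of freedom. By the Gaussian correlation inequality \citep{royen14}, a centered Gaussian measure gives an intersection of symmetric convex sets at least the product of their measures. Since $2N\rho$ does not depend on $N$, we conclude that
\[
\liminf_{N\to\infty}\pr\big(\max_iT_i<2N\rho\big)\;\ge\;\prod_i\pr\big(|G_i|^2<2N\rho\big)\;\ge\;1-\alpha.
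\]
\ProofEnd

\noindent\textbf{Proof of Proposition~\ref{prop:lower}.}
(a) Let $K_a=[0,1]^D$. An observation consists of a uniform index $j\in[D]$ and independent uniform signs $s_a$, $a\in\cA$. The loss in block $a$ is $\frac12+s_a(x_j-\frac12)$, so $L\equiv\frac12$. Let $S_{aj}$ be the sum of $s_a$ over the observations with index $j$. Pinsker's inequality gives $R(x)\le\hex\,l(x,\xi)+\sqrt{\rho/2}$. Minimizing over the vertices of the cubes,
\[
R^\ast\le\frac12-\frac1{2N}\max_a\sum_j|S_{aj}|+\sqrt{\frac{t}{2N}}.
\]
The variables $S_{aj}\sqrt{D/N}$ converge jointly to independent standard normals $Z_{aj}$. The assumed coverage therefore forces
\[
\pr\Big(\max_aD^{-1/2}\sum_j|Z_{aj}|>\sqrt{2t}\Big)\le\alpha.
\]
In a given block, with probability at least $1/2$, at least half of the $|Z_{aj}|$ exceed $2/3$. Hence $t\ge D/18$.

Next, the sums $D^{-1/2}\sum_jZ_{aj}$ are independent standard normals. Let $\beta$ be the probability that one of them exceeds $\sqrt{2t}$. Then $(1-\beta)^{|\cA|}\ge1-\alpha$, so $\beta\le2\alpha/|\cA|$. Since $\beta\ge ce^{-2t}$, we get $2t\ge\log(|\cA|/\alpha)-\log(2/c)$. Together with $t\ge D/18\ge1/18$, this proves (a).

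(b) Take a single feasible point whose loss is Bernoulli with mean $1/(2N)$. With probability at least $1/2$ all observed losses vanish, and then $R^\ast=0$.

(c) We place the planar construction of \citet{feldman16} on the integer lattice. Let $K=\conv\{(j,j^2)\mid j\in[2^N]\}$. Let an observation consist of independent fair bits $\omega_j$, $j\in[2^N]$, and put
\[
l(w,\omega)=\max_j\;\omega_j\max\{0,\;1-(w_2-2jw_1+j^2)\}.
\]
The affine function $w_2-2jw_1+j^2$ equals $(i-j)^2$ at the vertex $(i,i^2)$. So the loss is convex, lies in $[0,1]$ on $K$, and equals $\omega_i$ at that vertex. With probability $1-(1-2^{-N})^{2^N}>1/2$, some vertex has zero loss on the whole sample. It minimizes $R$ with value $0$ for every radius, and its true loss is $1/2$. \ProofEnd

\begin{thebibliography}{99}\small

\bibitem[Arya et~al.(2023)]{afm23}
S.~Arya, G.~D. da~Fonseca and D.~M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.

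\bibitem[Baes et~al.(2016)]{bow16}
M.~Baes, T.~Oertel and R.~Weismantel. Duality for mixed-integer convex minimization. \emph{Mathematical Programming}, 158:547--564, 2016.

\bibitem[Basu et~al.(2017)]{bccww17}
A.~Basu, M.~Conforti, G.~Cornu\'ejols, R.~Weismantel and S.~Weltge. Optimality certificates for convex minimization and Helly numbers. \emph{Operations Research Letters}, 45, 2017. arXiv:1610.08648.

\bibitem[Bell(1977)]{bell77}
D.~E. Bell. A theorem concerning the integer lattice. \emph{Studies in Applied Mathematics}, 56:187--188, 1977.

\bibitem[Cheng et~al.(2026)]{czmb26}
H.~Cheng, Y.~Zheng, M.~Molinaro and A.~Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

\bibitem[Dadush et~al.(2023)]{der23}
D.~Dadush, F.~Eisenbrand and T.~Rothvoss. From approximate to exact integer programming. In \emph{IPCO}, 2023.

\bibitem[Dash et~al.(2023)]{dggs}
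S.~Dash, S.~Ghosh, J.~Gon\c calves and M.~S. Squillante. Distributionally robust regularization of sparse integer programming trained learning models. arXiv:2311.01994, first posted 2023.

\bibitem[Doignon(1973)]{doignon73}
J.-P. Doignon. Convexity in cristallographical lattices. \emph{Journal of Geometry}, 3:71--85, 1973.

\bibitem[Duchi et~al.(2021)]{dgn21}
J.~C. Duchi, P.~W. Glynn and H.~Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Mathematics of Operations Research}, 46:946--969, 2021.

\bibitem[Duchi and Namkoong(2019)]{dn19}
J.~C. Duchi and H.~Namkoong. Variance-based regularization with convex objectives. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Feldman(2016)]{feldman16}
V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{NIPS}, 2016. arXiv:1608.04414.

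\bibitem[Jin and Mao(2026)]{jm26}
C.~Jin and X.~Mao. Subset sum in almost-linear time. arXiv:2610.20742, 2026.

\bibitem[Lam(2019)]{lam19}
H.~Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. \emph{Operations Research}, 67:1090--1105, 2019.

\bibitem[Lam and Zhou(2017)]{lz17}
H.~Lam and E.~Zhou. The empirical likelihood approach to quantifying uncertainty in sample average approximation. \emph{Operations Research Letters}, 45:301--307, 2017.

\bibitem[Macbeath(1952)]{macbeath52}
A.~M. Macbeath. A theorem on non-homogeneous lattices. \emph{Annals of Mathematics}, 56:269--293, 1952.

\bibitem[Maurer and Pontil(2009)]{mp09}
A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}, 2009.

\bibitem[Owen(2001)]{owen01}
A.~B. Owen. \emph{Empirical Likelihood}. Chapman \& Hall/CRC, 2001.

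\bibitem[Rockafellar and Wets(1982)]{rw82}
R.~T. Rockafellar and R.~J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. \emph{Stochastics}, 7:173--182, 1982.

\bibitem[Royen(2014)]{royen14}
T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East Journal of Theoretical Statistics}, 48:139--145, 2014.

\bibitem[Scarf(1977)]{scarf77}
H.~E. Scarf. An observation on the structure of production sets with indivisibilities. \emph{Proceedings of the National Academy of Sciences}, 74:3637--3641, 1977.

\bibitem[Stein(1956)]{stein56}
S.~Stein. The symmetry function in a convex body. \emph{Pacific Journal of Mathematics}, 6:145--148, 1956.

\end{thebibliography}

\end{document}
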